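# The Cost of Equal Power Allocation in Linear Estimation of WSS Random Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much mean squared error is lost, at a fixed signal-to-noise ratio (SNR), when power is divided equally rather than optimally among $n$ noisy, equally-spaced samples of a real wide-sense stationary (WSS) process. If the spectral density is not identically zero, the loss is asymptotically an explicit multiple of the variance of the Wiener filters' noise gains, up to $O(1/n)$. For bounded spectra with autocorrelation $r_k$, the loss is $O(1/n)$ at every SNR if and only if $\sum_d(\sum_{k\ge d}r_k^2)^2<\infty$. For non-constant piecewise monotone spectra, including Jakes' model, its order is exactly $1/n$ outside a discrete set of SNRs. For spectra of bounded variation we also identify the limit of $n$ times the loss.

## I. Introduction

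An observer who estimates a random process from noisy samples must decide how to spend a limited power budget. Equal power is the natural choice for a stationary process, but the edges of a finite window usually make it suboptimal. The question arises in pilot symbol assisted modulation (PSAM), where a fading channel is estimated from periodic pilots [1], [2].

Bash, Goeckel and Towsley [3] showed that the loss in mean squared error (MSE) vanishes as the number of samples $n$ grows. They assume a square-integrable autocorrelation function (ACF), Nyquist sampling and a peak power constraint. Their argument replaces the Toeplitz covariance by a circulant one, uses uniform bounds on these matrices and their inverses, and is followed by a stated convergence rate of $n^{-1/2}$. Later work treats circulant covariances under energy harvesting constraints [4]. Second-order Szegő-type trace formulas (see [5]) describe edge effects, but involve no optimization over allocations. We know of no earlier determination of the order of the loss.

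We give a two-sided formula for the loss that needs none of the three assumptions of [3], only a spectral density that is not identically zero. It gives the rate $O(1/n)$ for piecewise monotone spectra. These include Jakes' model, whose ACF is not square integrable. The formula also shows that, at low SNR, the loss can decay as an arbitrarily small power of $n$ within the class of [3], so the rate $n^{-1/2}$ does not hold throughout that class.

Our starting point is the classical optimality condition of Bayesian experimental design [6], which here says that equal power is optimal exactly when all the Wiener filters have the same noise gain. A similar criterion for an outage objective appears in [7]. To make the condition quantitative, we combine the cyclic symmetry exploited in [3] with the low displacement rank of Toeplitz matrices [8].

Section II gives the model and the theorems. Section III collects the lemmas, Section IV proves the theorems, and Section V concludes.

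## II. Power Allocation Problem

Let $x_i=x(iT_s)$ be samples of a real zero-mean WSS process of finite variance, with arbitrary spacing $T_s$, and let $r_k=\mathbb E[x_0x_k]$. Let $\lambda$ be Lebesgue measure on the frequency circle $[-\pi,\pi)$, normalized to mass one. Integrals are taken against $\lambda$ unless another measure is shown. Write
$$r_k=\int e^{\mathrm jk\theta}\,d\mu,\qquad d\mu=S\,d\lambda+d\mu_{\rm sing},$$
where $S$ is the spectral density and $\mu_{\rm sing}$ is the singular part.

An *allocation* is a vector $p\in[0,\infty)^n$ with $\sum_{i=0}^{n-1}p_i=n$. The observations are $\sqrt{P_{\rm eq}p_i}\,x_i+z_i$, where the noise is white, has variance $\sigma^2$ and is uncorrelated with the process. Put $\rho=P_{\rm eq}/\sigma^2>0$ and $R=\rho[r_{i-k}]_{i,k=0}^{n-1}$. The letters $P,Q,U,W$ denote the diagonal matrices formed from vectors $p,q,u,w$.

The Wiener estimate of $(x_0,\dots,x_{n-1})$ has error covariance $M(p)/\rho$, where
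$$M(p)=R^{1/2}(I+R^{1/2}PR^{1/2})^{-1}R^{1/2}=(I+RP)^{-1}R.\tag{1}$$
With $F(p)=\operatorname{Tr}M(p)$, the MSE and the loss of equal power are
$$\mathcal E(p)=\frac{F(p)}{\rho n},\qquad \Delta_n=\mathcal E(\mathbf 1)-\min_p\mathcal E(p).$$

Row $i$ of $H=M(\mathbf 1)=R(I+R)^{-1}$ holds the taps of the equal-power Wiener filter for $x_i$. Define the *noise gains*, their mean and their variance by
$$g_i=\sum_kH_{ik}^2,\qquad \bar g=\frac1n\sum_ig_i,\qquad v_n=\frac1n\sum_i(g_i-\bar g)^2.$$
Finally, let $m=\rho S/(1+\rho S)$ and $\alpha_l=\int m^l$. Constants may depend on the process and on $\rho$, but never on $n$. Our main result relates $\Delta_n$ to $v_n$.

**Theorem 1.**

(a) For every such process, $\rho\Delta_n\ge v_n/8$ and $\Delta_n\to0$. If $\mu_{\rm sing}=0$, the convergence is uniform in $\rho$.

(b) If $S$ is not zero almost everywhere (a.e.), then for every $\epsilon>0$ there is $C_\epsilon$ such that, for all $n$,
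$$\left|\rho\Delta_n-\frac{v_n}{4\alpha_3}\right|\le\epsilon v_n+\frac{C_\epsilon}{n}.$$

In case (b), therefore, $\Delta_n=O(1/n)$ exactly when $v_n=O(1/n)$, and $\Delta_n\sim v_n/(4\rho\alpha_3)$ whenever $nv_n\to\infty$. The next theorem expresses the rate through the spectrum and the ACF tail $\tau(d)=\sum_{k\ge d}r_k^2$, $d\ge1$.

**Theorem 2.** Suppose that $S$ is not zero a.e.

(a) If $S/(1+S)$ has bounded variation and $\mu_{\rm sing}$ consists of at most finitely many atoms, then $\Delta_n=O(1/n)$ for every $\rho$.

(b) If $S$ is not a.e. constant, then $\liminf n\Delta_n>0$ for all $\rho$ outside a set with no accumulation point in $(0,\infty)$.

(c) Let $S$ be bounded and $\mu_{\rm sing}=0$. Then
$$n\Delta_n\le C\Big(1+\sum_{d=1}^n\tau(d)^2\Big).$$
If $\sum_d\tau(d)^2=\infty$ and $\rho\|S\|_\infty\le1/16$, then $n\Delta_n\to\infty$. Hence $\Delta_n=O(1/n)$ for every $\rho$ if and only if $\sum_d\tau(d)^2<\infty$.

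(d) Let $\mu_{\rm sing}=0$, $\rho\|S\|_\infty\le1/16$ and $\tau(d)=\Theta(d^{-s})$. Then $\Delta_n=\Theta(n^{-2s})$ if $0<s<1/2$, and $\Delta_n=\Theta(n^{-1}\log n)$ if $s=1/2$.

Part (a) covers every piecewise monotone density, bounded or not. In particular, it covers flat, rational and Jakes spectra, with or without finitely many spectral lines.

For bounded $S$ with $\mu_{\rm sing}=0$, let $R_+=\rho[r_{i-k}]_{i,k\ge0}$ act on $\ell^2$, and put $H_+=R_+(I+R_+)^{-1}$. For finitely supported $(u_i)_{i\ge0}$ with $u_i\ge-1$, define
$$\Phi_+(u)=\operatorname{Tr}\big[(I+UH_+)^{-1}UH_+^2\big]-\alpha_2\sum_iu_i,\qquad \gamma=\sup_u\Phi_+(u).$$
The inverse exists because $H_+^{1/2}UH_+^{1/2}\succeq-H_+$ and $\|H_+\|<1$. The number $\gamma$ is the best gain at a single edge when power is exchanged with the interior at price $\alpha_2$.

**Theorem 3.** Suppose that $\mu_{\rm sing}=0$, that $S$ is bounded and not zero a.e., and that $\tau(d)=O(1/d)$, as holds when $S$ has bounded variation. Then $\gamma<\infty$ and $n\Delta_n\to2\gamma/\rho$.

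## III. Prerequisites

We first record properties of the error covariance and describe the filters by polynomial approximation. We then show that the Toeplitz problem is cyclically symmetric up to a bounded error.

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The last two dominate the $\ell^2$ and $\ell^1$ norms of the diagonal, respectively. We set $[A,B]=AB-BA$. A function $\phi$ has Fourier coefficients $\hat\phi_k$, and a sequence $w$ has transform $\check w(\theta)=\sum_kw_ke^{\mathrm jk\theta}$.

### A. The Error Covariance

Let $g(p)$ be the diagonal of $M(p)^2$, so that $g=g(\mathbf 1)$.

**Lemma 1.** Let $R$ be any positive-semidefinite matrix, let $p,q\ge0$, and put $u=p-q$. Then
$$v^TM(p)v=\min_y\big\{(v-Py)^TR(v-Py)+y^TPy\big\},\tag{2}$$
with the minimum attained at $y=M(p)v$. Also,
$$M(q)-M(p)=M(q)UM(p)=M(p)UM(q),\tag{3}$$
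$$F(p)=F(q)-\langle g(q),u\rangle+B_q(u),\qquad B_q(u)=\operatorname{Tr}[M(q)UM(p)UM(q)]\ge0.\tag{4}$$
Moreover, $M(p)\preceq R$, $\|M(p)\|\le1/\min_ip_i$ and $M(p)_{ii}\le1/p_i$. If $p\le Kq$ with $K\ge1$, then $M(p)\succeq M(q)/K$.

*Proof.* The vector $y=M(p)v$ satisfies $R(v-Py)=y$. It is therefore a stationary point of the convex quadratic in (2), with value $v^Ty$. The resolvent identity applied to (1) gives (3), and using (3) twice gives (4). The three upper bounds follow from (2) by taking $y=0$ or solving $Py=v$. The last claim follows from $I+R^{1/2}PR^{1/2}\preceq K(I+R^{1/2}QR^{1/2})$. ∎

By (4), $F$ is convex with gradient $-g(p)$.

**Lemma 2.**

(i) Every allocation satisfies $F(p)\ge n\alpha_1$.

(ii) $H\succeq\Gamma\succeq0$, where $\Gamma=[\hat m_{i-k}]_{i,k=0}^{n-1}$.

(iii) Let $\alpha_1>0$ and $0\le t<1$. If $p$ minimizes $F$ among allocations with all entries at least $t$, then $p_i\le\max\{t,\|M(p)\|/\alpha_1^2\}$ for all $i$.

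*Proof.* (i) Take $v=e_i$ in (2), let $y$ be the minimizer, and put $Z=\sum_kp_ky_ke^{\mathrm j(k-i)\theta}$. Then
$$M(p)_{ii}\ge\int\rho S|1-Z|^2+\sum_kp_ky_k^2.$$
Apply the inequalities
$$\rho S|1-Z|^2\ge2m\operatorname{Re}(1-Z)-m(1-m),\qquad y_k^2\ge2y_k\hat m_{k-i}-\hat m_{k-i}^2.$$
The terms linear in $y$ cancel, leaving $M(p)_{ii}\ge\alpha_1+\alpha_2-\sum_kp_k\hat m_{k-i}^2$. Sum over $i$ and use $\sum_{l\in\mathbb Z}\hat m_l^2=\alpha_2$.

(ii) With $y=Hv$, (2) gives $v^THv\ge\int(\rho S|\check v-\check y|^2+|\check y|^2)\ge\int m|\check v|^2=v^T\Gamma v$.

(iii) If $p_i>t$, then $g_i(p)=\max_kg_k(p)$, since otherwise moving power away from sample $i$ would lower $F$. By (i),
$$\alpha_1^2\le(F(p)/n)^2\le\tfrac1n\operatorname{Tr}M(p)^2\le g_i(p)\le\|M(p)\|\,M(p)_{ii}\le\|M(p)\|/p_i.\qquad∎$$

### B. Wiener Filters as Projections

Let $\nu=\lambda+\rho\mu$, and set $m=1$ on a $\lambda$-null set carrying $\mu_{\rm sing}$. Then $\rho\,d\mu=m\,d\nu$ and $d\lambda=(1-m)\,d\nu$. Let
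$$\mathcal P_i=\operatorname{span}\{e^{\mathrm j(k-i)\theta}:0\le k<n\},\qquad d_i=\min(i+1,n-i).$$
The space $\mathcal P_i$ contains all trigonometric polynomials of degree less than $d_i$. Let $a_i$ and $b_i$ be the distances in $L^2(\nu)$ from $m$ and $m^2$ to $\mathcal P_i$, and put $h=g-\alpha_2\mathbf 1$.

**Lemma 3.** With $H$ extended by zeros outside the window,
$$H_{ii}=\alpha_1+a_i^2,\qquad \sum_{k\in\mathbb Z}(H_{ki}-\hat m_{k-i})^2\le a_i^2,\tag{5}$$
$$a_i^2-2a_ib_i\le-h_i\le2a_i^2+2a_ib_i.\tag{6}$$
As $d_i\to\infty$, uniformly in $n$, we have $a_i\to0$ and $(H^l)_{ii}\to\alpha_l$ for each $l\ge1$. In particular, $\bar g\to\alpha_2$.

*Proof.* The exponentials spanning $\mathcal P_i$ have Gram matrix $I+R$ in $L^2(\nu)$, and their inner products with $m$ form the vector $Re_i$. The projection of $m$ onto $\mathcal P_i$ is therefore $\sum_kH_{ki}e^{\mathrm j(k-i)\theta}$. Write it as $m-\zeta$, so that $\zeta\perp\mathcal P_i$ and $\|\zeta\|_\lambda\le\|\zeta\|_\nu=a_i$.

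Since $1\in\mathcal P_i$, we have $\int\zeta\,d\lambda=\int\zeta(1-m)\,d\nu=-a_i^2$. Together with Parseval's identity, this proves (5). Next, $g_i=\|m-\zeta\|_\lambda^2$, so
$$-h_i=2\operatorname{Re}\langle m-m^2,\zeta\rangle_\nu-\|\zeta\|_\lambda^2.$$
Here $\langle m,\zeta\rangle_\nu=a_i^2$ and $|\langle m^2,\zeta\rangle_\nu|\le a_ib_i$ by orthogonality, which proves (6). This step is the Aubin–Nitsche duality argument from finite element analysis.

Trigonometric polynomials are dense in $L^2(\nu)$, so $a_i\to0$. Take any sequence of pairs $(n,i)$ with $d_i\to\infty$, and recenter $H$ at index $i$. By (5), these contractions on $\ell^2(\mathbb Z)$ converge on each basis vector to convolution with $\hat m$. They therefore converge strongly, and so do their powers. ∎

### C. Approximate Cyclic Symmetry

Let $\Pi e_i=e_{(i+1)\bmod n}$, and define
$$\operatorname{TV}(u)=\|u-\Pi u\|_1,\qquad N_q(u)=\|M(q)UM(q)\|_{\rm F}.$$

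**Definition 1.** An allocation $q$ is *$A$-regular* if $1/2\le q_i\le2$ for all $i$ and $\operatorname{TV}(q)\le A$.

**Lemma 4.** If $q$ is $A$-regular, then $\operatorname{TV}(g(q))\le16(1+A)$ and, for all $u$,
$$|N_q(\Pi u)-N_q(u)|\le16(1+A)\|u\|_\infty.$$

*Proof.* Since $R$ is Toeplitz, $R'=\Pi R\Pi^T$ differs from it only in row and column $0$. Thus $R-R'$ has rank at most two.

Let $M=M(q)$. Then $M'=\Pi M\Pi^T$ is the matrix (1) built from $R'$ and $\Pi q$. Let $M''$ be the matrix built from $R'$ and $q$. All three lie between $0$ and $2I$. The identity
$$M=Q^{-1}-Q^{-1}(R+Q^{-1})^{-1}Q^{-1}$$
shows that $M-M''$ has rank at most two, so $\|M-M''\|_*\le4$. By (3), $\|M''-M'\|_*\le4A$. Hence $\|M-M'\|_*\le4(1+A)$.

Both claims follow, because $g(q)-\Pi g(q)$ is the diagonal of $M^2-M'^2$, and $N_q(u)=\|M'\operatorname{diag}(\Pi u)M'\|_{\rm F}$. ∎

For an oversampled process, rapidly oscillating changes of power hardly affect the MSE, so $N_q(u)$ need not control $\|u\|_2$. The following inequality takes the place of strong convexity.

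**Lemma 5.** Suppose that $S$ is not zero a.e., $q$ is $A$-regular, and $\|u\|_\infty\le K$. Then, for all $f\in\mathbb R^n$,
$$|\langle f,u\rangle|\le C\big[\|f\|_2\,(1+N_q(u))+\operatorname{TV}(f)\big],$$
where $C$ depends only on $m$, $A$ and $K$.

*Proof.* The convolution $m*m$ is continuous and nonnegative, and equals $\alpha_2>0$ at $0$. Choose $\delta\in(0,\pi)$ with $m*m\ge\alpha_2/2$ on $[-\delta,\delta]$. Choose real even sequences $\kappa,\kappa'$ with smooth transforms such that:

- $\check\kappa$ is supported in $[-\delta/2,\delta/2]$ and $\check\kappa(0)=1$;
- $\check\kappa'$ is supported in $[-\delta,\delta]$ and equals $1$ on $[-\delta/2,\delta/2]$.

Both sequences decay faster than any power, $\sum_k\kappa_k=1$, and $\kappa'*\kappa=\kappa$.

Put $w=\sum_k\kappa_k\Pi^ku$, so that $\|w\|_\infty\le C$. Since $N_q$ is a seminorm, Lemma 4 and the bound $\|f-\Pi^kf\|_1\le|k|\operatorname{TV}(f)$ give
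$$N_q(w)\le C(1+N_q(u)),\qquad|\langle f,u-w\rangle|\le C\operatorname{TV}(f).\tag{7}$$

Let $\tilde w$ and $w^0$ be the periodic and zero extensions of $w$ to $\mathbb Z$, and let $\iota$ be the indicator of $\{0,\dots,n-1\}$. Since $\kappa'*\tilde w=\tilde w$,
$$(\kappa'*w^0-w^0)_i=\sum_k\kappa'_k\,\tilde w_{i-k}(\iota_{i-k}-\iota_i).$$
This sequence has $\ell^2$ norm at most $\|w\|_\infty\sum_k|\kappa'_k|\sqrt{2|k|}\le C$. Its transform equals $-\check w$ for $|\theta|>\delta$, so $\int_{|\theta|>\delta}|\check w|^2\le C$.

Lemmas 1 and 2 give $0\preceq\Gamma\preceq H\preceq2M(q)$. Therefore
$$\frac{\alpha_2}{2}\big(\|w\|_2^2-C\big)\le\int(m*m)|\check w|^2=\operatorname{Tr}[W\Gamma W\Gamma]\le4\operatorname{Tr}[WM(q)WM(q)]\le4\|w\|_2N_q(w).$$
Thus $\|w\|_2\le C(1+N_q(w))$, and (7) completes the proof. ∎

We deduce an inequality of Polyak–Łojasiewicz type [9], with an additive error independent of $n$.

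**Lemma 6.** Suppose that $S$ is not zero a.e. and $q$ is $A$-regular. Then, for every real $c$,
$$F(q)-\min_pF(p)\le C\big(1+\|g(q)-c\mathbf 1\|_2^2\big),$$
where $C$ depends only on $m$ and $A$.

*Proof.* Let $p$ minimize $F$ among allocations with all entries at least $1/4$. The midpoint of $q$ and an optimal allocation belongs to this set, so convexity gives
$$F(q)-\min F\le2\,(F(q)-F(p)).$$
Since $\|M(p)\|\le4$, Lemma 2(iii) gives $p_i\le K:=4/\alpha_1^2$. Hence $M(p)\succeq M(q)/(2K)\succeq M(q)^2/(4K)$.

The vector $u=p-q$ thus satisfies $\|u\|_\infty\le K$, $\sum_iu_i=0$ and $B_q(u)\ge N_q(u)^2/(4K)$. By (4) and Lemmas 4 and 5,
$$F(q)-F(p)\le C\|g(q)-c\mathbf 1\|_2\,(1+N_q(u))+C-\frac{N_q(u)^2}{4K}.$$
Maximizing the right side over $N_q(u)\ge0$ proves the claim. ∎

## IV. The Cost of Equal Power Allocation

Write $G_n=\rho n\Delta_n=F(\mathbf 1)-\min F$ and $V_n=nv_n$. We abbreviate $B_{\mathbf 1}$ and $N_{\mathbf 1}$ to $B$ and $N$.

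### A. The Variance Formula

*Proof (Theorem 1).* (a) Take $u=(g-\bar g\mathbf 1)/4$. Since $0\le g_i\le1$, the vector $\mathbf 1+u$ is an allocation with $\|M(\mathbf 1+u)\|\le2$. By (4),
$$G_n\ge\langle g,u\rangle-2\|u\|_2^2=V_n/8.$$
Lemmas 2(i) and 3 give
$$0\le\Delta_n\le\mathcal E(\mathbf 1)-\frac{\alpha_1}{\rho}=\frac1{\rho n}\sum_ia_i^2\to0.\tag{8}$$
If $\mu_{\rm sing}=0$, the monotone functions $\rho\mapsto\mathcal E(\mathbf 1)$ converge at every point of $[0,\infty]$ to the continuous function $\int S/(1+\rho S)$. Such convergence is uniform.

(b) We construct an allocation that gains about $V_n/(4\alpha_3)$ and use Lemma 6 to show that little further gain is possible. Fix $\epsilon\in(0,1/2)$. Below, $C$ is independent of $\epsilon$. It suffices to treat large $n$, since finitely many $n$ can be absorbed into $C_\epsilon$.

Put $f=(g-\bar g\mathbf 1)/(2\alpha_3)$ and $A=8/\alpha_3$. Then $\|f\|_\infty\le A$ and, by Lemma 4, $\operatorname{TV}(f)\le A$. By Lemma 3, for large $n$ we have $|f_i|\le\epsilon/2$ except at a bounded number of indices. We can therefore fix $L=L(\epsilon)$ so that
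$$w=\frac1L\sum_{k=0}^{L-1}\Pi^kf$$
satisfies $\|w\|_\infty\le\epsilon$ for all large $n$. Also $\|w\|_2\le\|f\|_2$ and $\|w-f\|_2\le LA$, and $q=\mathbf 1+w$ is an $A$-regular allocation.

Let $\xi$ be the diagonal of $HWH^2$. We claim that
$$\|\xi-\alpha_3f\|_2\le C\epsilon\|f\|_2+C_\epsilon.\tag{9}$$
Choose $J=J(\epsilon)$ such that $\sum_{|k|>J}\hat m_k^2\le\epsilon^2$, and such that $a_i\le\epsilon$ and $|(H^3)_{ii}-\alpha_3|\le\epsilon$ whenever $d_i>J$. By (5), $\sum_{k:|k-i|>J}H_{ik}^2\le4\epsilon^2$ for those $i$. For the at most $2J$ other indices, this sum is at most $1$. Hence
$$\begin{aligned}\|[H,W]\|_{\rm F}^2&=\sum_{i,k}H_{ik}^2(w_i-w_k)^2\\&\le\sum_{|l|\le J}\|w-\Pi^lw\|_2^2+4\sum_iw_i^2\sum_{k:|k-i|>J}H_{ik}^2\le C_\epsilon+16\epsilon^2\|w\|_2^2.\end{aligned}$$
Since $HWH^2=WH^3+[H,W]H^2$, (9) follows.

Let $E=M(q)-H$. By (3), $E=-HWM(q)=-HWH+HWM(q)WH$, so
$$\|E\|\le2\epsilon,\qquad\|E\|_{\rm F}\le2\|w\|_2,\qquad\|E+HWH\|_{\rm F}\le2\epsilon\|w\|_2.$$
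Expanding $(H+E)^2$ gives $\|g(q)-g+2\xi\|_2\le8\epsilon\|w\|_2$. Because $g-\bar g\mathbf 1=2\alpha_3f$, (9) implies $\|g(q)-\bar g\mathbf 1\|_2\le C\epsilon\|f\|_2+C_\epsilon$. Lemma 6 now yields
$$0\le F(q)-\min F\le C\epsilon^2\|f\|_2^2+C_\epsilon.\tag{10}$$

On the other hand, (4) gives
$$F(\mathbf 1)-F(q)=2\alpha_3\langle f,w\rangle-\langle\xi,w\rangle-\operatorname{Tr}[HWEWH].$$
The trace is at most $2\epsilon\|w\|_2^2$ in absolute value. By (9) and $\|w-f\|_2\le LA$,
$$\big|F(\mathbf 1)-F(q)-\alpha_3\|f\|_2^2\big|\le C\epsilon\|f\|_2^2+C_\epsilon\|f\|_2\le(C+1)\epsilon\|f\|_2^2+C'_\epsilon.$$
Since $\alpha_3\|f\|_2^2=V_n/(4\alpha_3)$, combining this with (10) and rescaling $\epsilon$ proves (b). ∎

### B. Convergence Rates

By Theorem 1,
$$V_n/8\le G_n\le C(1+V_n),\qquad V_n\le\|h\|_2^2.\tag{11}$$

*Proof (Theorem 2).* (a) The function $m$ is a Lipschitz function of $S/(1+S)$, modified at finitely many points, so it has bounded variation. Let $\phi$ be $1-m$ or $1-m^2$. Then $\phi$ has bounded variation, $0\le\phi\le1$, and $\phi\,d\nu\le2\,d\lambda$. Define $\phi_\delta(\theta)=\inf_{|\theta'-\theta|\le\delta}\phi(\theta')$.

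The Fejér kernel $\mathcal K_d$ has degree $d-1$, is nonnegative, and has integral one. Its mass $t$ outside $[-\delta,\delta]$ is at most $C/(d\delta)$. At every point,
$$\phi_{2\delta}-t\le\mathcal K_d*\phi_\delta\le\phi+t.$$
Using $(\phi-\phi_{2\delta})^2\le(\phi-\phi_{2\delta})\phi$, we obtain
$$\|\phi-\mathcal K_d*\phi_\delta\|_\nu^2\le4\int(\phi-\phi_{2\delta})\,d\lambda+Ct^2\le C\delta+\frac C{(d\delta)^2}.$$
The last step holds because $\phi(\theta)-\phi_{2\delta}(\theta)$ is at most the variation of $\phi$ on $[\theta-2\delta,\theta+2\delta]$.

Taking $d=d_i$ and $\delta=d^{-2/3}$ gives $a_i^2,b_i^2\le Cd_i^{-2/3}$. By (6), $\|h\|_2^2\le C\sum_{d\ge1}d^{-4/3}$, and (11) proves the claim.

(b) We use Szegő's theorem [10, Sec. 2.3]: if a finite positive measure on the circle has absolutely continuous part $\nu'\,d\lambda$ with $\log\nu'$ integrable, its Toeplitz determinants satisfy $D_n/D_{n-1}\to\exp\int\log\nu'$. For our measure $\nu$, Cramer's rule gives $1-H_{00}=D_{n-1}/D_n$. Hence
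$$\frac{H_{00}}\rho\to\frac{\alpha_1}\rho+\psi(\rho),\qquad\psi(\rho)=\frac1\rho\left[\int\frac1{1+\rho S}-\exp\Big(-\int\log(1+\rho S)\Big)\right].$$
The function $H_{00}/\rho$ is convex in $\rho$ and has derivative $-g_0/\rho^2$. Both terms of the limit are real-analytic on $(0,\infty)$, and $(\alpha_1/\rho)'=-\alpha_2/\rho^2$. Derivatives of convex functions converge wherever the limit is differentiable, so $g_0-\bar g\to-\rho^2\psi'(\rho)$. By (11),
$$\liminf G_n\ge\rho^4\psi'(\rho)^2/8.$$
For non-constant $S$, Jensen's inequality gives $0<\psi(\rho)\le1/\rho$. Thus $\psi$ is not constant, and the zeros of $\psi'$ do not accumulate in $(0,\infty)$.

(c) For real even $\phi\in L^2$, let $\tau_\phi(d)=\sum_{k\ge d}\hat\phi_k^2$, so that $\tau_S=\tau$. By Parseval's identity,
$$\Omega_\phi(d):=\frac1d\sum_{l=1}^d\tau_\phi(l)=\frac14\iint|\phi(\theta)-\phi(\theta')|^2\,\mathcal K_d(\theta-\theta').$$
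Composing $\phi$ with an $\ell$-Lipschitz function therefore multiplies $\Omega_\phi$ by at most $\ell^2$. Monotonicity of $\tau_\phi$ and Hardy's inequality for arithmetic means [11, Th. 326] give, for every $J$,
$$\tau_\phi\le\Omega_\phi,\qquad\sum_{d\le J}\Omega_\phi(d)^2\le4\sum_{d\le J}\tau_\phi(d)^2.\tag{12}$$

Let $\beta=\rho\|S\|_\infty$. The functions $m$ and $S$ are Lipschitz functions of each other, so $\Omega_m$ and $\Omega_S$ are comparable. Since $\lambda\le\nu\le(1+\beta)\lambda$ and $0\le m\le\beta$,
$$\tau_m(d_i)\le a_i^2\le2(1+\beta)\tau_m(d_i),\qquad b_i^2\le2(1+\beta)\tau_{m^2}(d_i)\le8(1+\beta)\beta^2\,\Omega_m(d_i).\tag{13}$$
By (6),
$$|h_i|\le C\,\Omega_S(d_i).\tag{14}$$
The upper bound follows from (11), (12) and (14).

Now let $\beta\le1/16$. By (6) and (13),
$$-h_i\ge\tfrac12a_i^2-2b_i^2\ge\tfrac12\tau_m(d_i)-\tfrac18\Omega_m(d_i).$$
For $J\le n/2$, the triangle inequality and (12) yield
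$$\sum_{i<J}h_i^2\ge\frac1{16}\sum_{d\le J}\tau_m(d)^2\ge\frac1{64}\sum_{d\le J}\Omega_m(d)^2\ge c^2\sum_{d\le J}\tau(d)^2$$
for some $c>0$. Consequently,
$$\sqrt{V_n}\ge c\Big(\sum_{d\le J}\tau(d)^2\Big)^{1/2}-\sqrt J\,|\bar g-\alpha_2|.\tag{15}$$
If $\sum_d\tau(d)^2=\infty$, letting $n\to\infty$ and then $J\to\infty$ shows that $V_n\to\infty$. By (11), $G_n\to\infty$.

(d) The upper bounds follow from (c). By (14), $|\bar g-\alpha_2|\le Cn^{-s}$. For $s<1/2$, the right side of (15) is at least $\sqrt J\,(c'J^{-s}-Cn^{-s})$. Taking $J=\lfloor\eta n\rfloor$ with a small fixed $\eta>0$ gives $V_n\ge c''n^{1-2s}$ for large $n$. For $s=1/2$, taking $J=\lfloor n/2\rfloor$ gives $\sqrt{V_n}\ge c'\sqrt{\log n}-C$. Now apply (11). ∎

### C. The Limiting Constant

*Proof (Theorem 3).* With $\beta=\rho\|S\|_\infty$, we have $\|M(p)\|\le\|R\|\le\beta$ for all $p\ge0$. For $u\in[-1,\infty)^n$, define
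$$\Phi_n(u)=F(\mathbf 1)-F(\mathbf 1+u)-\alpha_2\sum_iu_i=\langle h,u\rangle-B(u).$$
By (3), $F(\mathbf 1)-F(\mathbf 1+u)=\operatorname{Tr}[(I+UH)^{-1}UH^2]$. If $u$ is supported on an index set $\mathcal J$, this equals
$$\operatorname{Tr}\big[(I+U_{\mathcal J}H_{\mathcal J})^{-1}U_{\mathcal J}(H^2)_{\mathcal J}\big],$$
where the subscript denotes a principal submatrix.

After padding with zeros, $R\to R_+$ strongly, and hence $H^l\to H_+^l$ strongly for $l=1,2$. Let $\mathcal J=\{i:d_i\le J\}$ with $J$ fixed. By symmetry under time reversal, $H_{\mathcal J}$ and $(H^2)_{\mathcal J}$ converge to block-diagonal matrices with one half-line block for each edge. Thus, uniformly over bounded $u$ supported on $\mathcal J$,
$$\Phi_n(u)=\Phi_+(u^{\rm left})+\Phi_+(u^{\rm right})+o(1),\tag{16}$$
where each part of $u$ is indexed from its own edge.

*Lower bound.* Form $u$ by placing a fixed finitely supported $u^+\ge-1$ at both edges. Put $q=\mathbf 1+u$ and $t=\sum_iu_i$, and consider the allocation $p=nq/(n+t)$. The matrix $M(q)-H$ has bounded rank and norm, so $\langle g(q),q\rangle=n\bar g+O(1)$. By (4), $F(p)=F(q)+t\alpha_2+o(1)$. Hence $G_n\ge\Phi_n(u)+o(1)$, and (16) gives $\liminf G_n\ge2\gamma$. By Theorem 2(c), $\gamma$ is finite.

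*Upper bound.* Let $p=\mathbf 1+u$ be optimal, so that $G_n=\Phi_n(u)\ge0$. Lemma 2(iii) gives $p_i\le K:=\max\{1,\beta/\alpha_1^2\}$, whence $M(p)\succeq H/K\succeq H^2/K$. By (14),
$$|h_i|\le C\log(2d_i)/d_i.\tag{17}$$
Lemmas 4 and 5 then give $N(u)^2/K\le B(u)\le\langle h,u\rangle\le C(1+N(u))$. Thus $N(u)$ and $B(u)$ are bounded in $n$.

We remove the interior part of $u$ with a logarithmic cutoff, a standard device in potential theory. For an integer $L\ge3$ and $n>2L^2$, let
$$\chi(d)=\min\{1,\max\{0,\,2-\log d/\log L\}\},\qquad X=\operatorname{diag}(\chi(d_i)).$$
Write $o_L(1)$ for quantities that vanish as $L\to\infty$, uniformly in $n>2L^2$.

Splitting $k$ into dyadic blocks and using $\tau(d)=O(1/d)$ gives $\sum_{k\ge1}r_k^2\log^2(1+k/d)\le C/d$. Since $\chi(d_i)=\chi(i+1)+\chi(n-i)$,
$$\|[X,R]\|_{\rm F}^2\le\frac C{\log^2L}\sum_{d\le L^2}\sum_{k\ge1}r_k^2\log^2(1+k/d)\le\frac C{\log L}.$$
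From (1), $[X,M(p)]=(I-M(p)P)[X,R](I-PM(p))$, and likewise for $H$. Therefore
$$\|[X,M(p)]\|_{\rm F}+\|[X,H]\|_{\rm F}=o_L(1).\tag{18}$$

We first compare $B(Xu)$ with $B(u)$. Applying (2) to each column of $UH$ gives
$$B(u)=\min_Y\big\{\|R^{1/2}(UH-PY)\|_{\rm F}^2+\|P^{1/2}Y\|_{\rm F}^2\big\}.$$
The minimum is attained at $Y=H-M(p)$, where $Z:=UH-PY=PM(p)-H$.

Let $p'=\mathbf 1+Xu$, so that $p'_i\ge X_{ii}p_i$. Form $Y'$ by multiplying row $i$ of $Y$ by $X_{ii}p_i/p'_i$, or by zero if $p'_i=0$. Then $P'Y'=XPY$ and $\|P'^{1/2}Y'\|_{\rm F}\le\|P^{1/2}Y\|_{\rm F}$. By (18),
$$\|R^{1/2}XZ\|_{\rm F}\le\|R^{1/2}ZX\|_{\rm F}+o_L(1)\le\|R^{1/2}Z\|_{\rm F}+o_L(1).$$
Using $Y'$ in the variational formula for $B(Xu)$ gives
$$B(Xu)\le B(u)+o_L(1).\tag{19}$$

The linear term changes by $\langle h,u-Xu\rangle=\langle f,u\rangle$, where $f=(I-X)h$. By (17), $\|f\|_2=o_L(1)$. The diagonal of $X$ has total variation two, so
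$$\operatorname{TV}(f)\le\|(I-X)(h-\Pi h)\|_1+2\max_{d_i\ge L}|h_i|.$$
The second term is $o_L(1)$ by (17).

For the first term, let $R'=\Pi R\Pi^T$ and $H'=\Pi H\Pi^T$. Then $h-\Pi h$ is the diagonal of $(H-H')(H+H')$, and
$$H-H'=(I-H)(R-R')(I-H').$$
The only nonzero entries of $(I-X)(R-R')$ are $\rho(1-X_{ii})(r_i-r_{n-i})$, in column $0$ and rows with $d_i>L$. Its Frobenius norm is thus at most $2\rho\sqrt{\tau(L)}$. Moving $I-X$ past $I-H$ with (18) gives $\|(I-X)(H-H')\|_{\rm F}=o_L(1)$. This matrix has rank at most two, so its trace norm is also $o_L(1)$. Hence $\operatorname{TV}(f)=o_L(1)$, and Lemma 5 gives $\langle f,u\rangle=o_L(1)$.

Together with (19), this proves $G_n\le\Phi_n(Xu)+o_L(1)$. The vector $Xu$ is bounded and supported on $\{d_i\le L^2\}$, so (16) gives $\limsup G_n\le2\gamma+o_L(1)$. Let $L\to\infty$. ∎

### D. Discussion

*Peak power.* A constraint $p_i\le p_{\max}$ with fixed $p_{\max}>1$ can only reduce the loss. The allocations used for the lower bounds in Theorem 1 satisfy it once $\epsilon$ and the step size $1/4$ are made small enough. Theorems 1 and 2 therefore hold under this constraint, with $1/8$ replaced by a positive constant depending on $p_{\max}$.

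*Slow convergence.* For $0<s<1/2$ and large $c_0$, the density
$$S(\theta)=c_0+\sum_{l\ge0}2^{-ls/2}\cos(2^l\theta)$$
is continuous and positive, and $\tau(d)=\Theta(d^{-s})$. It arises by Nyquist sampling of a band-limited process with a square-integrable ACF. For small $\rho$, Theorem 2(d) gives $\Delta_n=\Theta(n^{-2s})$. The $n^{-1/2}$ rate stated in [3] for the circulant approximation would imply $\Delta_n=O(n^{-1/2})$, which fails here for $s<1/4$.

*Cancellation of edge effects.* For a flat spectrum on $[-\theta_0,\theta_0]$ with $0<\theta_0<\pi$, we have $\tau_m(d)=\Theta(1/d)$. By (8) and (13), the equal-power MSE exceeds its limit by $\Theta(n^{-1}\log n)$. Optimizing the powers recovers only $O(1/n)$ of this excess, so comparing each MSE with the common limit cannot give the correct rate.

*Exceptional SNRs.* The exceptional set in Theorem 2(b) can be nonempty. Let $\mu_{\rm sing}=0$ and $1+\rho S=|a+be^{\mathrm j\theta}|^{-2}$, with $0<b<a$ and $a+b<1$. For $n\ge2$, the matrix $I-H$ is tridiagonal. Its off-diagonal entries are $ab$, its first and last diagonal entries are $a^2$, and its other diagonal entries are $a^2+b^2$. The interior and end noise gains therefore differ by $b^2(3a^2+b^2-2)$. With $b=0.1$ and $3a^2=1.99$, the process is not white, yet equal power is exactly optimal for every $n$.

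## V. Conclusion

For any real WSS process with a nonzero spectral density, the variance of the Wiener filters' noise gains determines the loss of equal power allocation asymptotically, up to $O(1/n)$. This gives a necessary and sufficient condition for an $O(1/n)$ loss at every SNR among bounded spectra. It also gives the exact order $1/n$ for non-constant piecewise monotone spectra at all but isolated SNRs. Two questions remain open: whether $n\Delta_n$ converges for unbounded spectra such as Jakes' model, and how far the low-SNR restriction in Theorem 2(d) can be relaxed.

## References

[1] J. K. Cavers, "An analysis of pilot symbol assisted modulation for Rayleigh fading channels," *IEEE Trans. Veh. Technol.*, vol. 40, no. 4, pp. 686–693, 1991.

[2] L. Tong, B. M. Sadler, and M. Dong, "Pilot-assisted wireless transmissions," *IEEE Signal Process. Mag.*, vol. 21, no. 6, pp. 12–25, 2004.

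[3] B. A. Bash, D. Goeckel, and D. Towsley, "Asymptotic optimality of equal power allocation for linear estimation of WSS random processes," arXiv:1212.2316, 2012.

[4] A. Özçelikkale, T. McKelvey, and M. Viberg, "Transmission strategies for remote estimation with an energy harvesting sensor," arXiv:1610.02670, 2016.

[5] A. V. Sobolev, "On a coefficient in trace formulas for Wiener–Hopf operators," *J. Spectr. Theory*, vol. 6, pp. 1021–1045, 2016.

[6] K. Chaloner, "Optimal Bayesian experimental design for linear models," *Ann. Statist.*, vol. 12, no. 1, pp. 283–300, 1984.

[7] H. Xu and H. Zhao, "Coding length and optimal power allocation in correlated block fading," arXiv:2611.27694, 2026.

[8] T. Kailath, S.-Y. Kung, and M. Morf, "Displacement ranks of matrices and linear equations," *J. Math. Anal. Appl.*, vol. 68, no. 2, pp. 395–407, 1979.

[9] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, no. 4, pp. 864–878, 1963.

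[10] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*. American Mathematical Society, 2005.

[11] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
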